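# Estimating Loadings without Estimating Positions in Joint Latent Space Models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In a joint latent space model, a loading matrix ties the node variables to the latent positions that generate a network. Existing guarantees for this matrix rest on estimates of the positions, so they require the degrees or the number of variables to diverge. We ask how many edges the loadings themselves require. Suppose that the network has $n$ nodes and of order $m$ edges. For Gaussian node variables, we show that the minimax rate is $\min(n,m)^{-1/2}$ whenever there are at least as many variables as latent dimensions. Root-$n$ estimation is therefore possible at bounded degree, and any diverging number of edges suffices for consistency. The estimator is based on a four-cycle identity that removes all node parameters and can be corrected for noise of any fixed size. Binary variables behave differently: with a fixed number of them, consistent estimation is possible if and only if $m\ge n^{1-o(1)}$.

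*Some key words*: Incidental parameter; Latent space model; Measurement error; Minimax rate; Sparse network.

## 1. INTRODUCTION

Latent space models explain the links of a network through unobserved node positions (Hoff et al., 2002; Ma et al., 2020). Zhang et al. (2022) proposed a joint model in which the positions $Z\in\mathbb R^{n\times k}$ also drive $q$ node variables through a loading matrix $B\in\mathbb R^{k\times q}$. They bounded the error of a joint likelihood estimator. They also showed that, given an accurate estimate of $B$, a number of variables proportional to $n$ improves the estimation of $Z$.

The loadings are of interest in their own right. They record how much each variable changes per unit of latent distance, where the unit is fixed by the log odds of a link. The node variables determine only the product $ZB$, so this unit has to be learned from the network, and the usual route is to estimate $Z$. A node, however, supplies only its own links and variables. When both are few, its position cannot be recovered, and we face an incidental parameter problem (Neyman & Scott, 1948). This paper asks how many edges are needed to estimate $B$ if we do not insist on estimating $Z$.

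The available theory covers much denser networks. Let $d$ be the average degree. Li et al. (2023) developed inference for the positions when $d$ grows polynomially. For regression on these positions, in a model that also allows peer effects and sub-Gaussian errors, Zhang et al. (2026, Theorem 2) obtained the rate $n^{-1/2}+d^{-1}$ with $d\to\infty$. This is the closest result known to us, and it gives the parametric rate only when $d$ is at least of order $n^{1/2}$. Lee & Xie (2026) treated random dot product graphs with Gaussian node variables when $d$ is at least of order $\log n$. For regression on local subgraph frequencies, Li et al. (2025) used a bias correction to weaken $d\gg n^{1/2}$ to $d\to\infty$. Crenshaw et al. (2026) studied variable selection in the joint model. None of these results gives a rate for $B$ at bounded degree.

Our first contribution is an estimator that uses no estimated positions. It starts from the four-node configurations with which Graham (2017) eliminated degree parameters when covariates are observed exactly; see also Bonhomme & Dano (2023). We handle noise by correcting an estimating function, following Stefanski (1989), Nakamura (1990) and the reweighted logistic scores of Huang & Wang (2001). The correction uses Hermite polynomials of growing degree, as in Lepski et al. (1999) and Cai & Low (2011). Such a correction ordinarily has diverging variance. The new step is to weight each pair of edges so as to complete a four-cycle, which confines the divergence to second-order terms.

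Our second contribution is a sharp answer to the question. For Gaussian variables, we find the minimax rate for every $q\ge k$ and every density. It lowers the degree needed for root-$n$ estimation from $n^{1/2}$ to a constant, which is best possible. For fixed $q$, the rate is unchanged when the noise covariance is entirely unknown. For a fixed number of binary variables, we give a necessary and sufficient condition for consistency.

## 2. PROPOSED METHOD

### 2.1. *Joint latent space model*

The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means $P_{ii'}$, where
$$\operatorname{logit}P_{ii'}=\log\rho+\alpha_i+\alpha_{i'}+Z_i^TZ_{i'}.\tag{1}$$
The factor $\rho=\rho_n\in(0,1]$ controls sparsity. We write
$$m=n^2\rho,\qquad N=\min(n,m),$$
so that $m$ is the order of the number of edges. The node variables $Y_i\in\mathbb R^q$ are independent of each other and of $A$. They follow either
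$$Y_i\sim\mathcal N(\gamma+B^TZ_i,\ \sigma^2I_q)\tag{2}$$
or the binary model with independent coordinates,
$$\operatorname{logit}\operatorname{pr}(Y_{ij}=1)=\gamma_j+B_{\cdot j}^TZ_i.\tag{3}$$
All node parameters are fixed effects. Since the latent space can be rotated, we use the loss
$$\ell(\widehat B,B)=q^{-1/2}\min_{O^TO=I_k}\|\widehat B-OB\|_F.$$
Unsubscripted norms are Euclidean or operator norms.

### 2.2. *A four-cycle identity*

Under (2), a $k$-dimensional linear summary of $Y_i$ has the form $X_i\sim\mathcal N(\xi_i,\Omega)$ with $\xi_i=\mu+\Gamma^TZ_i$. If $\Gamma$ is invertible, then (1) becomes
$$\operatorname{logit}P_{ii'}=\log\rho+a_i+a_{i'}+\xi_i^TG^*\xi_{i'},\qquad G^*=(\Gamma^T\Gamma)^{-1},\tag{4}$$
where $a_i=\alpha_i-\mu^TG^*\xi_i+\mu^TG^*\mu/2$. The matrix $G^*$ is what the network must supply.

For an ordered quadruple $t=(i_1,i_2,i_3,i_4)$ of distinct nodes, let
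$$I_t=A_{i_1i_2}A_{i_3i_4}(1-A_{i_1i_3})(1-A_{i_2i_4}).$$
Write $\xi_t=(\xi_{i_1},\ldots,\xi_{i_4})$, and define $X_t$ likewise. For $x=(x_1,\ldots,x_4)$ and symmetric $G$, put
$$Q_G(x)=x_1^TGx_3+x_2^TGx_4,\qquad u=x_1-x_4,\qquad v=x_2-x_3.$$
Thus $Q_G$ involves the two pairs that are not linked. By (4), the quantity $W_t=E(I_t)\exp\{Q_{G^*}(\xi_t)\}$ equals
$$W_t=\rho^2e^{a_{i_1}+a_{i_2}+a_{i_3}+a_{i_4}}\prod_{rs\in\{12,24,43,31\}}(1-P_{i_ri_s})\exp(\xi_{i_r}^TG^*\xi_{i_s}).\tag{5}$$
The product runs around a four-cycle, so exchanging $i_2$ and $i_3$ leaves $W_t$ unchanged. The same exchange reverses the sign of $v$. Hence, for any $f(u,v)$ that is odd in $v$, the function
$$\Psi_f(G)=m^{-2}\sum_tE(I_t)\,\{e^{Q_G}f(u,v)\}(\xi_t)\tag{6}$$
vanishes at $G^*$, whatever the node parameters are.

### 2.3. *Estimation*

Let $\exp_L(s)=\sum_{l=0}^Ls^l/l!$. On polynomials in $x$, define
$$\mathcal D_\Omega=\exp\Big(-\frac12\sum_{r=1}^4\partial_{x_r}^T\Omega\,\partial_{x_r}\Big).$$
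The series terminates, and $E(\mathcal D_\Omega F)(X_t)=F(\xi_t)$ for every polynomial $F$. For polynomial $f$, the sample version of (6) is
$$\widehat\Psi_f(G,\Omega')=m^{-2}\sum_tI_t\,\big[\mathcal D_{\Omega'}\{\exp_L(Q_G)f(u,v)\}\big](X_t).\tag{7}$$
We take $L=\lceil\log\widehat N/\log\log\widehat N\rceil$, where $\widehat N=\max\{16,\min(n,\sum_{i<i'}A_{ii'})\}$. The subscript $f$ is omitted when $f=uv^T$.

**Algorithm 1.** Four-cycle estimation of the loadings, for $q>k$.

*Input*: $A$, $Y$, the dimension $k$, and the bound $M$ of Section 3.

1. Draw $\lceil n^{1/2}\rceil$ pilot nodes at random. Let $V\in\mathbb R^{q\times k}$ hold the $k$ leading eigenvectors of the sample covariance of their variables.
2. Let $S$ be the sample covariance of all the $Y_i$, and let $\widehat\sigma^2$ be the mean of its $q-k$ smallest eigenvalues. Set $\widehat H=S-\widehat\sigma^2I_q$.
3. Form (7) from the nodes outside the pilot, with $X_i=q^{-1/2}V^TY_i$. Let $\widehat G$ minimize $\|\widehat\Psi(G,\widehat\sigma^2I_k/q)\|_F$ over symmetric $G$ with $\|G\|\le2M$.

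*Output*: $\widehat B=q^{1/2}\widehat G^{-1/2}(V^T\widehat HV)^{-1}V^T\widehat H$, or zero if this is undefined.

The factor $m^{-2}$ does not affect the minimizer, so $\rho$ need not be known. The sum (7) runs over pairs of observed edges, and the optimization has only $k(k+1)/2$ variables.

*Remark* 1. One could also obtain an identity by dividing out the weights of the two observed edges, using $\exp(-x_1^TGx_2-x_3^TGx_4)$. The difference lies in the variance. For $k=1$ and $\xi_1=\xi_2=0$, the unbiased estimator of $\exp_L(\pm G\xi_1\xi_2)$ has second moment $\sum_{l\le L}(G\Omega)^{2l}$, which diverges once $G\Omega\ge1$. Division incurs this cost on each observed edge. In (7), it is incurred only by pairs of nodes from different edges, so it is averaged over at least of order $N^2$ terms.

## 3. THEORETICAL RESULTS

We first give matching bounds for Gaussian variables, then relax the noise structure, and finally turn to binary variables. The dimension $k$ and a constant $M\ge10k$ are fixed and known. Write $\Sigma_Z=Z^TZ/n$.

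*Assumption* 1. The positions satisfy $\sum_iZ_i=0$ and $\lambda_{\min}(\Sigma_Z)\ge1/M$. For every $i$, $|\alpha_i|\le M$ and $\|Z_i\|\le M$.

*Assumption* 2. The loadings satisfy $\lambda_{\min}(BB^T/q)\ge1/M$. For every $j$, $|\gamma_j|\le M$ and $\|B_{\cdot j}\|\le M$. Under (2), $\sigma^2\le M$.

Let $\mathcal F$ be the set of parameters satisfying both assumptions. They are the counterparts, with $\rho$ separated out, of the boundedness and eigenvalue conditions of Zhang et al. (2022). Assumption 2 forces $q\ge k$. All stochastic orders below are uniform over $\mathcal F$.

**THEOREM 1.** *Consider models* (1) *and* (2). *If $m\to\infty$, then for any sequence $q=q_n>k$, the output of Algorithm* 1 *satisfies*
$$\ell(\widehat B,B)=O_p(N^{-1/2}).\tag{8}$$
*Moreover, there is $c>0$ such that, for all $n\ge2k$, $q\ge k$ and $\rho\in(0,1]$, every estimator $\overline B$ satisfies*
$$\sup_{\mathcal F}\operatorname{pr}\{\ell(\overline B,B)\ge c\min(1,N^{-1/2})\}\ge1/4.\tag{9}$$

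The proof is in Sections A and B of the Supplementary Material. When the average degree is bounded away from zero, (8) is the rate that we would obtain if $Z$ were observed. In contrast, Section B shows that $Z$ has no consistent estimator when $n\rho+q$ is bounded. The theorem also applies when almost every node is isolated and no two edges meet.

Algorithm 1 obtains $\sigma^2$ from the spare eigenvalues of $S$. This fails if $q=k$, or if the errors are correlated or have unequal variances. The next result shows that the network can supply the noise covariance as well.

**THEOREM 2.** *Let $q\ge k$ be fixed, and replace $\sigma^2I_q$ in* (2) *by an arbitrary unknown covariance matrix $\Sigma$ with $\|\Sigma\|\le M$. If $m\to\infty$, there are estimators, not depending on $\rho$, such that*
$$\ell(\widehat B,B)+\|\widehat\Sigma-\Sigma\|=O_p(N^{-1/2}).$$
*The eigenvalues of $\Sigma_Z$ can be estimated at the same rate.*

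The proof is in Section C. Together, Theorems 1 and 2 give the minimax rate for every $q\ge k$. Theorem 2 uses the boundedness of the positions to separate them from Gaussian noise, in the spirit of Reiersøl (1950).

*Remark* 2. For $k=1$, model (1) includes the symmetric two-block model with link probabilities $a/n$ and $b/n$, where $a>b>0$. In that case $\Sigma_Z\to\frac12\log(a/b)$. When the blocks are assigned at random and $(a-b)^2<2(a+b)$, the network is contiguous to an Erdős–Rényi graph (Mossel et al., 2015), so this ratio cannot be estimated consistently from $A$. Nor can it be estimated from $Y$, whose law is unchanged by $(Z,B)\mapsto(sZ,B/s)$. By Theorem 2, the network and a single variable, with unknown loading and unknown noise variance, determine it at rate $n^{-1/2}$.

**THEOREM 3.** *Consider models* (1) *and* (3)*, with $q\ge k$ fixed and $\rho_n$ a given sequence. An estimator with $\ell(\widehat B,B)=o_p(1)$ uniformly over $\mathcal F$ exists if and only if*
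$$\liminf_{n\to\infty}\frac{\log m}{\log n}\ge1.\tag{10}$$

The proof is in Section D. Sufficiency uses tree counts and adapts ideas from fractional isomorphism of graphons (Grebík & Rocha, 2022). Necessity uses a version, for the present kernel, of the independence of subgraph densities (Erdős et al., 1979). Thus $k$ Gaussian variables need only a diverging number of edges, while for any $\epsilon>0$ no fixed number of binary variables suffices with $n^{1-\epsilon}$ edges.

## 4. DISCUSSION

The loadings of a joint latent space model can be learned from far less data than its positions. Our Gaussian results rely on the logistic link, through (5), and on normality, through $\mathcal D_\Omega$. They concern rates: we have not derived limit distributions or studied finite-sample performance, and the constants may grow quickly with $M$. For binary variables, the optimal rate under (10) remains open, including whether root-$n$ estimation is possible at bounded degree.

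## SUPPLEMENTARY MATERIAL

Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $\rho$ or the parameter. In Section B they do not depend on $q$.

### A. Properties of the estimating function

In this section $m\to\infty$, $A$ follows (4), and the $X_i\sim\mathcal N(\xi_i,\Omega)$ are independent of each other and of $A$. Let $\Sigma_\xi$ be the empirical covariance of the $\xi_i$. We assume that
$$|a_i|,\ \|\xi_i\|,\ \|\Omega\|,\ \|G^*\|,\ \|(G^*)^{-1}\|,\ \|\Sigma_\xi^{-1}\|\ \le\ C.\tag{S1}$$

With probability tending to one, $\widehat N/N$ lies between two positive constants. Then $L$ is within one of $\lceil\log N/\log\log N\rceil$. By a union bound over three values, we may treat $L$ as nonrandom, with
$$C^L=N^{o(1)},\qquad L!=N^{1+o(1)}.\tag{S2}$$

Write $\langle h\rangle=m^{-2}\sum_tW_th(\xi_t)$. By (5), $W_t\asymp\rho^2$, so $\langle1\rangle\asymp1$. For fixed $(i_1,i_4)$, the average of $vv^T$ over the other two indices is $2\Sigma_\xi+O(1/n)$. Hence, for large $n$ and every vector-valued function $h$,
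$$\langle\{h(u)^Tv\}^2\rangle\ge c\langle\|h(u)\|^2\rangle.\tag{S3}$$
The same holds with $u$ and $v$ exchanged. In particular, $\langle(u^T\Delta v)^2\rangle\ge c\|\Delta\|_F^2$ for every real matrix $\Delta$.

**LEMMA 1.** *Fix $K$. For large $n$, $\|\Psi(G)\|_F\ge c\|G-G^*\|_F$ for all real symmetric $G$ with $\|G\|\le K$.*

*Proof.* Let $\Delta=G-G^*$, so that $\Psi(G)=\langle e^{Q_\Delta}uv^T\rangle$. Exchanging $i_2$ and $i_3$ preserves $W_t$, reverses $v$, and adds $u^T\Delta v$ to $Q_\Delta$. Averaging the two resulting expressions gives
$$-\operatorname{tr}\{\Delta\Psi(G)\}=\tfrac12\big\langle e^{Q_\Delta}(e^{u^T\Delta v}-1)\,u^T\Delta v\big\rangle\ge c\langle(u^T\Delta v)^2\rangle\ge c\|\Delta\|_F^2,$$
because all exponents are bounded. The Cauchy–Schwarz inequality completes the proof. ∎

**LEMMA 2.** *Fix $K$ and a polynomial $f$. There is $\delta>0$ such that, with suprema over complex symmetric matrices satisfying $\|G\|\le K$ and $\|\Omega'-\Omega\|\le\delta$:*

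(a) *$E\widehat\Psi_f(G,\Omega')$ and its first two derivatives are uniformly bounded;*

(b) *$\sup\|\widehat\Psi_f(G,\Omega')-E\widehat\Psi_f(G,\Omega')\|=O_p(N^{-1/2})$;*

(c) *$\sup\|E\widehat\Psi_f(G,\Omega)-\Psi_f(G)\|=o(N^{-1/2})$.*

*Proof.* We may take $f$ to be scalar. Part (c) follows from unbiasedness, (S2), and the bound $|e^s-\exp_L(s)|\le C^L/L!$ for bounded $s$. For the other parts we first work on the larger set $\|G\|\le2K$, $\|\Omega'-\Omega\|\le2\delta$. Let $F=\exp_L(Q_G)f$ and $F_t=(\mathcal D_{\Omega'}F)(X_t)$.

*Step 1: conditional moments.* Write $X_{i_r}=\xi_{i_r}+\Omega^{1/2}\varepsilon_r$ with $\varepsilon_r$ standard normal. By the Takagi factorization, $\Omega-\Omega'=\Lambda\Lambda^T$ for a complex $\Lambda$ with $\|\Lambda\|^2\le2\delta$. Then $\mathcal D_{\Omega'}F=\mathcal D_\Omega\widetilde F$, where
$$\widetilde F(x)=EF(x_1+\Lambda g_1,\ldots,x_4+\Lambda g_4)$$
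and the $g_r$ are independent standard normal vectors.

Expand $\widetilde F(X_t)=\sum_\beta c_\beta\varepsilon^\beta$ in monomials. Then $F_t=\sum_\beta c_\beta\mathrm{He}_\beta(\varepsilon)$, where the Hermite polynomials $\mathrm{He}_\beta$ are orthogonal with squared norms $\beta!$. For $R\subseteq\{1,2,3,4\}$, conditioning on $\varepsilon_R=(\varepsilon_r)_{r\in R}$ retains exactly the terms supported on $R$. The monomials $\zeta^\beta$ in independent standard complex normal variables are also orthogonal with squared norms $\beta!$. Jensen's inequality therefore gives
$$E|E(F_t\mid\varepsilon_R)|^2\le E|F(w)|^2,\qquad w_r=\xi_{i_r}+1(r\in R)\,\Omega^{1/2}\zeta_r+\Lambda g_r.\tag{S4}$$

For any $\tau\ge1$, we have $|\exp_L(s)|\le\tau^Le^{|s|/\tau}$. Since $|Q_G(w)|\le C\|w\|^2$, a large constant $\tau$ shows that (S4) is at most $C^L$ for every $R$.

Now suppose that $R$ contains neither $\{1,3\}$ nor $\{2,4\}$. Each product in $Q_G(w)$ then has a factor whose only random part is $\Lambda g_r$, so
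$$|Q_G(w)|\le C(1+\|\zeta\|+\|g\|)+C\delta^{1/2}(\|\zeta\|^2+\|g\|^2).$$
Taking $\tau=1$ and $\delta$ small shows that (S4) is at most $C$ for such $R$. The case $R=\emptyset$ gives $|E\widehat\Psi_f|\le C$.

*Step 2: variance.* Call $\{i_1,i_2\}$ and $\{i_3,i_4\}$ the required edges of $t$. Quadruples without a common node give independent terms. Suppose that $t$ and $t'$ share $r\ge1$ nodes and $e$ required edges, so that $2e\le r$. There are $O(n^{8-r})$ such pairs. Both $E(I_tI_{t'})$ and $E(I_t)E(I_{t'})$ are at most $C\rho^{4-e}$.

The variables $F_t$ and $F_{t'}$ are independent of $A$, and are conditionally independent given the noise at the shared nodes. Thus $|E(F_t\overline F_{t'})|$ and $|EF_t\,EF_{t'}|$ are controlled by (S4) and the Cauchy–Schwarz inequality. The contribution of these pairs to the variance of $\widehat\Psi_f$ is at most a constant times the bound on (S4), multiplied by
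$$m^{-4}n^{8-r}\rho^{4-e}=n^{-(r-2e)}m^{-e}\le N^{-(r-e)}.$$
We have $r-e=1$ only when $(r,e)$ is $(1,0)$ or $(2,1)$. In those cases the shared nodes form a single node or a required edge of both quadruples, so (S4) is at most $C$. Otherwise $r-e\ge2$. By (S2),
$$E|\widehat\Psi_f-E\widehat\Psi_f|^2\le CN^{-1}+C^LN^{-2}=O(N^{-1}).\tag{S5}$$

*Step 3: uniformity.* Both $\widehat\Psi_f$ and its mean are polynomials in $(G,\Omega')$. Cauchy's estimates give (a) on the smaller set. By the mean value property, the supremum of $|\widehat\Psi_f-E\widehat\Psi_f|^2$ on the smaller set is at most a constant times its integral over the larger set. Taking expectations and using (S5) proves (b). ∎

### B. Proof of Theorem 1

*Upper bound.* Let $H=B^T\Sigma_ZB$. This matrix has rank $k$, and its nonzero eigenvalues are of order $q$. Each entry of $S-H-\sigma^2I_q$ has second moment $O(1/n)$, so its Frobenius norm and its trace are $O_p(qn^{-1/2})$. Now $(q-k)\widehat\sigma^2$ is the trace of $S$ minus its $k$ largest eigenvalues, and $q/(q-k)\le k+1$. Weyl's inequality gives
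$$|\widehat\sigma^2-\sigma^2|+\|\widehat H-H\|_F/q=O_p(n^{-1/2}).\tag{S6}$$

Similarly, the pilot covariance is within $o_p(q)$ of $H+\sigma^2I_q$ in Frobenius norm. By the Davis–Kahan theorem, the angles between the span of $V$ and the row space of $B$ are $o_p(1)$. With probability tending to one, $\Gamma=q^{-1/2}BV$ therefore satisfies $\|\Gamma\|\le M$ and $\|(\Gamma^T\Gamma)^{-1}\|\le2M$. Conditionally on such a pilot, the remaining nodes satisfy (S1) with $\Omega=\sigma^2I_k/q$, since deleting $o(n)$ nodes changes the covariance of the positions by $o(1)$.

Lemma 2 and (S6) give
$$\eta=\sup_{\|G\|\le2M}\|\widehat\Psi(G,\widehat\sigma^2I_k/q)-\Psi(G)\|_F=O_p(N^{-1/2}).$$
Since $\Psi(G^*)=0$, the definition of $\widehat G$ implies $\|\Psi(\widehat G)\|_F\le2\eta$. Lemma 1 yields $\|\widehat G-G^*\|_F=O_p(N^{-1/2})$. Finally,
$$(G^*)^{-1/2}(V^THV/q)^{-1}(V^TH/q)=q^{-1/2}OB,\qquad O=(G^*)^{-1/2}\Gamma^{-1},$$
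and $O$ is orthogonal. The matrices inverted on the left have eigenvalues of constant order, and $\|V^TH/q\|_F\le C$. Substituting $\widehat G$ and $\widehat H$ proves (8).

*Lower bound.* Let $e_1,\ldots,e_k$ be the coordinate vectors. Let $Z^0$ have $\lfloor n/(2k)\rfloor$ rows equal to each of $\pm e_1,\ldots,\pm e_k$, and all other rows zero. Let the columns of $B^0$ cycle through $e_1,\ldots,e_k$. Take $\alpha=0$, $\gamma=0$ and $\sigma=1$. All parameters used below lie in $\mathcal F$, because $M\ge10k$.

First compare $(Z^0,B^0)$ with $\{(1+\delta)Z^0,B^0/(1+\delta)\}$, where $\delta=c\min(1,m^{-1/2})$. The law of $Y$ is the same under both. The Kullback–Leibler divergence between the laws of $A$ is at most $Cm\delta^2$, so their total variation distance is at most $1/2$ for small $c$. The loadings are at least $\delta/2$ apart in the pseudometric $\ell$. Under one of the two parameters, the loss is therefore at least $\delta/4$ with probability at least $1/4$.

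Next fix $Z^0$, and let $B_{\cdot j}=(1+\delta\omega_j)B^0_{\cdot j}$, where $\delta=cn^{-1/2}$ and $\omega$ is uniform on $\{0,1\}^q$. Changing one $\omega_j$ gives divergence at most $n\delta^2/2$. For small $c$, every rule then misclassifies $\omega_j$ with probability at least $0.4$. Hence the fraction of columns with $|\,\|\overline B_{\cdot j}\|-\|B_{\cdot j}\|\,|\ge\delta/2$ has mean at least $0.4$, and it is at least $0.1$ with probability at least $1/3$. On that event $\ell^2\ge\delta^2/40$. The two bounds together prove (9). ∎

To verify the claim about $Z$ made after Theorem 1, match the nonzero rows of $Z^0$ in opposite pairs, and multiply each pair by either 1 or 2. Changing one multiplier gives divergence $O(n\rho+q)$. When this is bounded, Assouad's lemma applied to the row norms bounds the minimax risk for $n^{-1}\min_O\|\widehat Z-ZO\|_F^2$ away from zero.

### C. Proof of Theorem 2

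*Step 1: a preliminary estimator.* We use the growth of the moment generating function, as in Matias (2002). Let $w$ be a unit vector and $\tau=(\log n)^{1/4}$. The average $n^{-1}\sum_i\exp(\tau w^TY_i)$ has mean $\exp\{\tau^2w^T\Sigma w/2+O(\tau)\}$. Its variance divided by its squared mean is at most $n^{-1}e^{C\tau^2}=o(1)$. Its logarithm, multiplied by $2/\tau^2$, thus estimates $w^T\Sigma w$ with error $O_p(1/\tau)$. Polarization gives $\widetilde\Sigma$ with $\|\widetilde\Sigma-\Sigma\|=O_p\{(\log n)^{-1/4}\}$.

*Step 2: a nonsingular system.* Consider a linear summary $X_i$ satisfying (S1). Let $f_0=uv^T$ and $f_s=\|u\|^{2s}uv^T$, where the integer $s\ge1$ is chosen below. Put $\widehat\Phi=(\widehat\Psi_{f_0},\widehat\Psi_{f_s})$ and $\Phi=E\widehat\Phi$.

For a scalar polynomial $f$ odd in $v$, we claim that the derivative of $E\widehat\Psi_f$ at $(G^*,\Omega)$ in the real symmetric direction $(\Delta,-D)$ is
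$$J_f(\Delta,D)=-\big\langle\tfrac12(u^T\Delta v)f+v^TG^*D\,\partial_uf+u^TG^*D\,\partial_vf\big\rangle,\tag{S7}$$
up to an error $o(\|\Delta\|+\|D\|)$. This error comes from replacing $\exp_L$ by $\exp$. After that replacement, the derivative in $G$ is $\langle Q_\Delta f\rangle$, and exchanging $i_2$ and $i_3$ turns it into the first term of (S7). For the other derivative, write $Q=Q_{G^*}$ and $\partial_r=\partial_{x_r}$. We must average
$$\tfrac12e^{-Q}\sum_r\partial_r^TD\partial_r(e^Qf)=\tfrac12\sum_r\partial_r^TD\partial_rf+\tfrac12f\sum_rx_r^TG^*DG^*x_r+\sum_r(\partial_rQ)^TD\,\partial_rf.$$
The first two terms change sign under the exchange, so they average to zero. The third equals $-v^TG^*D\partial_uf-u^TG^*D\partial_vf$. This proves the claim.

Apply (S7) entrywise to $f_0$ and $f_s$. We show that, for a large enough constant $s$,
$$\|J_{f_0}(\Delta,D)\|+\|J_{f_s}(\Delta,D)\|\ge c(\|\Delta\|+\|D\|).\tag{S8}$$
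The function $f=u^T\Delta v$ is a linear combination of the entries of $f_0$. By (S3), it satisfies $-J_f\ge c\|\Delta\|^2-C\|\Delta\|\|D\|$. Hence $\|\Delta\|\le C_0(\|D\|+\|J_{f_0}\|)$ for a constant $C_0$, which gives (S8) when $\|\Delta\|>2C_0\|D\|$.

Otherwise take $f=\|u\|^{2s}u^TDG^*v$, a linear combination of the entries of $f_s$. Then
$$v^TG^*D\,\partial_uf=\|u\|^{2s}\|DG^*v\|^2+2s\|u\|^{2s-2}(u^TDG^*v)^2.$$
Since $u$ and $v$ are bounded, the other two terms in (S7) are at most $C\|D\|\|u\|^{2s-1}\|Du\|$ in absolute value. By (S3),
$$-J_f\ge\big\langle\|u\|^{2s-2}\big(c\|D\|^2\|u\|^2+cs\|Du\|^2-C\|D\|\|u\|\|Du\|\big)\big\rangle,$$
where $c$ and $C$ do not depend on $s$. For $s\ge C^2/(2c^2)$, the right side is at least $(c/2)\|D\|^2\langle\|u\|^{2s}\rangle$. The last factor is bounded below by (S3) and Jensen's inequality. So $\|J_{f_s}\|\ge c\|D\|$, and (S8) follows.

*Step 3: joint estimation of $G^*$ and $\Omega$.* Let $\widetilde\Omega$ be the estimate of $\Omega$ induced by $\widetilde\Sigma$, and let $K$ be the bound on $\|G^*\|$ in (S1). Let $(\widehat G,\widehat\Omega)$ minimize $\|\widehat\Phi(G,\Omega')\|$ over real symmetric matrices with $\|G\|\le K$ and $\|\Omega'-\widetilde\Omega\|\le(\log n)^{-1/8}$.

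The truth is feasible with probability tending to one, so Lemma 2(b) and (c) give $\|\Phi(\widehat G,\widehat\Omega)\|=O_p(N^{-1/2})$. As $\widehat\Omega$ is consistent, Lemma 2(a) and (c) give $\Psi(\widehat G)=o_p(1)$. Lemma 1 then shows that $\widehat G$ is consistent. The second derivatives of $\Phi$ are bounded, and $\Phi(G^*,\Omega)=o(N^{-1/2})$. Taylor expansion and (S8) yield
$$\|\widehat G-G^*\|+\|\widehat\Omega-\Omega\|=O_p(N^{-1/2}).\tag{S9}$$

*Step 4: recovery of the loadings.* For a set $J$ of $k$ columns, $\det H_{JJ}=\det(\Sigma_Z)\det(B_J)^2$. By the Cauchy–Binet formula, the largest of these determinants is at least $c$. Choose $J$ to maximize $\det(S-\widetilde\Sigma)_{JJ}$. With probability tending to one, the smallest singular value of $B_J$ exceeds a constant $c_1$ depending only on $k$, $q$ and $M$.

Put $\eta=c_1/(2M)$. Apply Step 3 to $X_i=Y_{iJ}$ and, for each $j$, to $X_i=Y_{iJ}\pm\eta Y_{ij}e_1$. The corresponding matrices are $\Gamma=B_J$ and $\Gamma_\pm=B_J\pm\eta B_{\cdot j}e_1^T$, so (S1) holds. There are finitely many summaries of this form. Hence (S9) holds simultaneously for all those with well-conditioned $B_J$, including the selected ones.

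We have thus estimated, at rate $N^{-1/2}$,
$$\Gamma_+^T\Gamma_+-\Gamma_-^T\Gamma_-=2\eta(\beta_je_1^T+e_1\beta_j^T),\qquad\beta_j=B_J^TB_{\cdot j}.$$
This matrix determines $\beta_j$ linearly. Let $G^*=(B_J^TB_J)^{-1}$. Then $O=(G^*)^{1/2}B_J^T$ is orthogonal, and
$$OB_{\cdot j}=(G^*)^{1/2}\beta_j,\qquad O\Sigma_ZO^T=(G^*)^{1/2}H_{JJ}(G^*)^{1/2}.$$
Estimating $H_{JJ}$ by $S_{JJ}-\widehat\Omega$ gives estimators $\widehat B$ and $\widehat\Sigma_Z$ of these quantities with the stated rate. Finally, set $\widehat\Sigma=S-\widehat B^T\widehat\Sigma_Z\widehat B$. ∎

### D. Proof of Theorem 3

For $y\in\{0,1\}^q$, let $p_y(z)$ be the probability that $Y_i=y$ when $Z_i=z$. A labelled graph has such a pattern attached to each vertex.

#### D.1. *Sufficiency*

Let $\mathcal T$ be the set of triples $\theta=(\pi,\gamma,B)$ with the following properties. The pair $(\gamma,B)$ satisfies Assumption 2. The measure $\pi$ is a law of $x=(\alpha,z)$ on $\{|\alpha|\le M,\|z\|\le M\}$, under which $z$ has mean zero and covariance at least $I_k/M$. The set $\mathcal T$ is compact when $\pi$ is given the weak topology.

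Put $\kappa(x,x')=\exp(\alpha+\alpha'+z^Tz')$. The density of a labelled tree $T$ is the continuous function
$$h(T;\theta)=\int\prod_ip_{y_i}(z_i)\prod_{ii'\in T}\kappa(x_i,x_{i'})\prod_i\pi(dx_i).$$

**LEMMA 3.** *If $\theta,\theta'\in\mathcal T$ have the same labelled tree densities, then $\ell(B',B)=0$.*

*Proof.* Let $\mathcal K$ be the integral operator with kernel $\kappa$ on $L^2(\pi)$. For a rooted tree whose other vertices are labelled, let $f_T(x)$ be the corresponding integral with the root held at $x$. The span $\mathcal A$ of these bounded functions contains $1$ and is closed under products and under $f\mapsto\mathcal K(p_yf)$. Its closure is $L^2(\mathcal B)$, where $\mathcal B$ is the completed $\sigma$-field that it generates. Let $\Pi$ be the projection onto $L^2(\mathcal B)$.

We first show that $\mathcal A$ is dense. Since $\sum_yp_y=1$, the self-adjoint operator $\mathcal K$ preserves $L^2(\mathcal B)$ and so commutes with $\Pi$. For bounded $\mathcal B$-measurable $f$, the function $r=(p_y-\Pi p_y)f$ therefore satisfies $\mathcal Kr=(I-\Pi)\mathcal K(p_yf)=0$. Expanding the exponential gives
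$$0=\int r\,\mathcal Kr\,d\pi=\sum_\beta\frac1{\beta!}\Big(\int e^\alpha z^\beta r\,d\pi\Big)^2.$$
Hence $\int e^\alpha\phi(z)r\,d\pi=0$ for all continuous $\phi$. Take $(f,\phi)=(1,p_y)$ and $(f,\phi)=(\Pi p_y,1)$, and subtract. The result is $\int e^\alpha(p_y-\Pi p_y)^2d\pi=0$, so every $p_y$ is $\mathcal B$-measurable. Then so is $z$, because $B$ has rank $k$. So is $\alpha$, because $\mathcal K1$ is $e^\alpha$ times a positive function of $z$. Thus $\mathcal A$ is dense in $L^2(\pi)$.

The joint moments of the bounded variables $f_T(x)$ are sums of tree densities. We can therefore couple $x\sim\pi$ and $x'\sim\pi'$ so that $f_T(x)=f'_T(x')$ almost surely for all $T$. The integrals $\int f_Tp_y\,d\pi$ and $\int f_{T_1}\mathcal Kf_{T_2}\,d\pi$ are also sums of tree densities. By density, $p_y(z)=p'_y(z')$ almost surely, and $\kappa(x_1,x_2)=\kappa(x_1',x_2')$ almost surely for two independent copies of the coupling.

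Taking logarithms and centring in each argument gives $z_1^Tz_2=z_1'^Tz_2'$. Multiplying by $z_2'$ and averaging over the second copy shows that $z'=Oz$ for a matrix $O$. The same identity then forces $O$ to be orthogonal. Finally, $\gamma+B^Tz=\gamma'+B'^TOz$ almost surely, so $B'=OB$. ∎

Assume (10), and suppose first that $\rho<n^{-1/4}$. For a labelled tree with $b$ vertices, let $\widehat h(T)$ be its number of injective, label-preserving homomorphisms into the data, divided by $n^b\rho^{b-1}$. Its mean is $h(T;\theta_n)+o(1)$, where $\theta_n\in\mathcal T$ uses the empirical law of $(\alpha_i,Z_i)$. Two copies sharing $r\ge1$ vertices share at most $r-1$ edges. By (10),
$$\operatorname{var}\widehat h(T)\le C\sum_{r=1}^bn^{-1}(n\rho)^{-(r-1)}\to0.$$
Choose $\widehat\theta\in\mathcal T$ so that $h(\cdot;\widehat\theta)$ is closest to $\widehat h$ in a metric for the product topology. The distance between $h(\cdot;\widehat\theta)$ and $h(\cdot;\theta_n)$ is then $o_p(1)$. Compactness and Lemma 3 give $\ell(\widehat B,B)=o_p(1)$.

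If $\rho\ge n^{-1/4}$, we use the standard likelihood argument for low-rank models. Maximize the network likelihood subject to Assumption 1, and let $\Delta$ be the error in the matrix $(\alpha_i+\alpha_{i'}+Z_i^TZ_{i'})$. It has bounded entries and rank at most $2k+2$. Strong concavity gives
$$c\rho(\|\Delta\|_F^2-Cn)\le(2k+2)^{1/2}\|A-EA\|\,\|\Delta\|_F.$$
Since $\|A-EA\|=O_p(n^{1/2})$, we obtain $\|\Delta\|_F=o_p(n)$. Centring rows and columns and applying the Powers–Størmer inequality gives
$$\min_O\|\widehat Z-ZO\|_F^2\le(2k)^{1/2}\|\widehat Z\widehat Z^T-ZZ^T\|_F=o_p(n).$$
Now fit a logistic regression of each variable on $\widehat Z$, with coefficients bounded as in Assumption 2. The average loglikelihood is uniformly within $o_p(1)$ of the expected average loglikelihood based on $ZO$. The latter is strongly concave and is maximized at the rotated true coefficients, which proves consistency.

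#### D.2. *Necessity*

Suppose that $n\rho\le n^{-\epsilon}$ along a subsequence, for some $\epsilon>0$. From now on, define $p_y$ with $\gamma=0$ and the matrix $B^0$ of Section B. Let $\pi$ be a finitely supported positive measure on the closed unit ball of $\mathbb R^k$. For a labelled loopless multigraph $T$, put
$$h(T;\pi,g)=\int\prod_ip_{y_i}(x_i)\prod_{ii'\in T}e^{gx_i^Tx_{i'}}\prod_i\pi(dx_i).$$

**LEMMA 4.** *For every $K$, there are $g\in(1,2)$ and finitely supported probability measures $\pi,\pi'$ on the unit ball, with covariances at least $I_k/(2k)$, such that $h(T;\pi,1)=h(T;\pi',g)$ for all connected $T$ with at most $K$ edges.*

*Proof.* By multilinearity, we may restrict the labels to a set for which the $p_y$ form a basis of their span. Let $h_1,\ldots,h_R$ be the densities, at $g=1$, of the finitely many nonisomorphic connected multigraphs concerned.

We first show that no nonzero polynomial in $h_1,\ldots,h_R$ vanishes for all $\pi$. Products of densities are densities of disjoint unions, so it suffices to rule out a linear relation among nonisomorphic labelled multigraphs. In such a relation, take $\pi=\sum_{i=1}^bw_i\delta_{x_i}$ and extract the coefficient of $w_1\cdots w_b$. This gives a linear relation among the functions
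$$\prod_{i=1}^bp_{y_i}(x_i)\,\exp\Big(\sum_{ii'\in T}x_i^Tx_{i'}\Big),$$
indexed by labelled multigraphs on $\{1,\ldots,b\}$. Each coefficient is a positive multiple of an original coefficient.

After the logistic denominators are cleared, each function is the exponential of a polynomial with no constant term. These polynomials are distinct, since the quadratic part determines the edges and the linear part determines the labels. Their exponentials are linearly independent on any open set, so all coefficients vanish.

For a finite set $\mathcal S$ of atoms, the polynomial relations satisfied by $h_1,\ldots,h_R$ on measures supported in $\mathcal S$ form a prime ideal. These ideals decrease as $\mathcal S$ grows, and we have just shown that their intersection is zero. Chains of prime ideals in a polynomial ring with $R$ variables have length at most $R$, so the ideal is zero for some $\mathcal S$. Enlarge $\mathcal S$ to contain $\pm e_1,\ldots,\pm e_k$.

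By the Jacobian criterion for algebraic independence, some $R\times R$ minor of the Jacobian in the weights is a nonzero polynomial. This minor is homogeneous. It is therefore nonzero at some strictly positive probability vector $\pi$ arbitrarily close to the uniform law on $\{\pm e_1,\ldots,\pm e_k\}$. For $g$ slightly above $1$, the implicit function theorem gives a nearby positive $\pi'$ with the same densities. Its mass is one, because the one-vertex densities agree and $\sum_yp_y=1$. ∎

Fix an integer $b>1/\epsilon$. Take $K$ so large that adding $b$ edges to a graph whose components have at most $b$ vertices leaves every component with at most $K$ edges.

For each of the pairs $(\pi,1)$ and $(\pi',g)$ in Lemma 4, define a prior as follows, reading $g=1$ for the first. Draw $x_1,\ldots,x_n$ independently from the given measure, and set
$$Z_i=g^{1/2}(x_i-\bar x),\quad\alpha_i=g\bar x^Tx_i-g\|\bar x\|^2/2,\quad B=g^{-1/2}B^0,\quad\gamma=(B^0)^T\bar x.$$
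These parameters belong to $\mathcal F$ with probability tending to one. The pattern probabilities are $p_y(x_i)$, and the link odds are $\rho w_{ii'}$ with $w_{ii'}=\exp(gx_i^Tx_{i'})$. The two loading matrices are a fixed positive distance apart. It remains to show that the total variation distance between the two mixture laws tends to zero.

Under either prior, counting trees shows that a component with more than $b$ vertices occurs with probability at most $Cn(n\rho)^b=o(1)$. Let $T$ be an outcome of $(A,Y)$ with no such component, and let $|T|$ be its number of edges. Put $U=\rho\sum_{i<i'}w_{ii'}$. Since $\prod_{i<i'}(1+\rho w_{ii'})^{-1}=\exp\{-U+O(n^2\rho^2)\}$, we have, uniformly in $T$,
$$\operatorname{pr}\{(A,Y)=T\}=\{1+o(1)\}\,\rho^{|T|}h(T)\,E_Te^{-U}.\tag{S10}$$
Here $E_T$ refers to the law of $(x_1,\ldots,x_n)$ tilted by the integrand of $h(T)$. Under this law, different components of $T$ are independent.

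By Lemma 4, $h(T)$ is the same under both priors. For $r\le b$, the moment $E_TU^r$ is a sum of terms $\rho^rh(T')/h(T)$, where $T'$ is $T$ with $r$ edges added. Hence the first $b$ cumulants of $U$ also agree.

For the higher cumulants we use the following bound of Féray et al. (2016, Ch. 9). If $\nu$ variables are bounded in absolute value by $a$ and have a dependency graph of maximum degree $D$, then the $r$th cumulant of their sum is at most $2^{r-1}r^{r-2}\nu(D+1)^{r-1}a^r$ in absolute value. Join two pairs of nodes when some component of $T$ meets both. This is a dependency graph for the summands of $U$, with $\nu\le n^2$, $D+1\le2bn$ and $a\le C\rho$. Therefore
$$|\operatorname{cum}_r(U)|/r!\le n(Cn\rho)^r.$$
For large $n$, the cumulant series has radius of convergence greater than one, so its value at $-1$ is $\log E_Te^{-U}$. The two values of this logarithm differ by at most $2n\sum_{r>b}(Cn^{-\epsilon})^r=o(1)$.

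By (S10), the likelihood ratio of the two mixtures tends to one uniformly on a set whose probability tends to one under both. Their total variation distance tends to zero, so no estimator of $B$ is uniformly consistent. ∎
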